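\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Loss Bound for Wireless Federated Learning with Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), only some clients take part in each round, and their data may differ from the data as a whole. Han \emph{et al.} bounded the global loss after such a round in terms of the dataset sizes and the gradient divergences. This paper gives a shorter proof of their bound with the same constants. We compare the loss with an explicit sequence of levels, and show by one induction that it stays below them. The original proof assumes that the loss along an auxiliary sequence never increases, although the printed statements omit this condition. We need only that its last value does not exceed its first, and we need no such condition when the bound predicts progress. A two-client example shows that the printed statements are false if no condition is imposed. The same argument yields a corrected bound that holds in all cases.
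\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model by alternating local gradient steps on clients with averaging at a server \cite{FedAvg}. Over a wireless network, two errors arise. The local models drift apart between aggregations, and the scheduled clients minimize a loss that differs from the global one. Han \emph{et al.} \cite{Han} bounded the first effect in their Theorem 1 and the second in their Theorem 2. Their Corollary 1 combines the two into the loss bound that drives their scheduling algorithm. We treat all three statements, as they appear in the arXiv version.

The closest earlier analysis is that of Wang \emph{et al.} \cite{Wang}, for full participation. It compared the averaged model with an auxiliary centralized sequence, bounded the drift between them, and defined a target accuracy as the root of a quadratic equation. We use all three ideas. The work in \cite{Han} handled partial participation by perturbing the textbook analysis of gradient descent \cite[Thm.~2.1.14]{Nesterov}. It bounds the gradient norm from above and below to obtain a recurrence for the optimality gap, passes to reciprocals, telescopes, and solves a quadratic inequality. These steps rely on the gaps being nonincreasing. We know of no other proof of this bound.

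Related arguments occur in inexact optimization. The works in \cite[Thm.~4]{Tappenden} and \cite[Lem.~3.3]{Maia} solved quadratic recurrences with additive errors, again for nonincreasing sequences. The review in \cite[Sec.~3.9]{Berahas} noted that inexact gradient steps descend while the gap exceeds a level proportional to the gradient error times a distance bound. The work in \cite[App.~E]{Sangsiri} obtained a final gap of that order by separating the iterations with large and small gradients. Our proof uses such a case distinction as well. Induction against an explicit sequence is also standard, for instance in \cite{Jaggi}.

In this paper, we combine these devices so that no perturbed recurrence has to be solved. Our contributions are the following.
\begin{itemize}
\item We prove Theorem 2 of \cite{Han} from one elementary lemma and a one-line induction. The upper bound on the gradient norm, the monotonicity assumption and the telescoping of reciprocal gaps are all removed. This is the main simplification. Our proof of Theorem 1 only condenses the argument of \cite{Wang,Han}.
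\item We show that Theorem 2 and Corollary 1 of \cite{Han} are false if the condition used in their proof is simply omitted. We prove both, with unchanged constants, under a weaker condition.
\item We obtain from the same lemma a bound that covers all remaining cases.
\end{itemize}

Section II sets up the model and Section III states the bounds. Section IV gives the counterexample, and Section V concludes. The two theorems are proved in the Appendix.

\section{System Model and Problem Formulation}
There are $U$ clients. Client $i$ holds $D_i>0$ samples and has a differentiable loss $F_i$ on a Euclidean space. With $w_i=D_i/\sum_jD_j$, the global loss is $F=\sum_iw_iF_i$, and $\bm\theta^*$ denotes a minimizer of $F$. All results concern a single round, so we drop the round index used in \cite{Han}.

\subsection{Local Training and Model Aggregation}
Let $a_i=1$ if client $i$ is scheduled and $a_i=0$ otherwise, with at least one client scheduled. The aggregation weights are $\tilde w_i=a_iw_i/\sum_ja_jw_j$. Starting from the broadcast model $\bm\theta_i^0=\bm\theta^0$, the local models and their average are
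\begin{equation}
\bm\theta_i^{m+1}=\bm\theta_i^m-\eta\nabla F_i(\bm\theta_i^m),\qquad
\bm\theta^m=\sum_i\tilde w_i\bm\theta_i^m,
\end{equation}
where $\eta>0$ is the learning rate. The models of absent clients have weight zero and serve only as notation.

\subsection{Problem Formulation}
The round ends after $\tau\ge1$ local epochs, and $\bm\theta^\tau$ becomes the new global model. The task is to bound $F(\bm\theta^\tau)-F(\bm\theta^*)$. The channel, latency and energy constraints of \cite{Han} only restrict the choice of $(a_i)$ and $\tau$, which are arbitrary here.

\section{Convergence Analysis}
\subsection{Definitions and Assumptions}
The assumptions are those of \cite{Han}.
\begin{assumption}
Every $F_i$ is convex.
\end{assumption}
\begin{assumption}
Every $F_i$ is Lipschitz with constant $\rho$.
\end{assumption}
\begin{assumption}
Every $\nabla F_i$ is Lipschitz with constant $\beta>0$.
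\end{assumption}
\begin{assumption}\label{as:div}
For all $i$ and $\bm\theta$, $\|\nabla F_i(\bm\theta)-\nabla F(\bm\theta)\|\le\delta_i$.
\end{assumption}

The first three properties pass to the average $F$. Integrating $\nabla F$ along a segment gives the usual inequality
\begin{equation}\label{eq:smooth}
F(\bm y)\le F(\bm x)+\nabla F(\bm x)^{\rm T}(\bm y-\bm x)+\frac\beta2\|\bm y-\bm x\|^2 .
\end{equation}

\begin{definition}
Let $\tilde F=\sum_i\tilde w_iF_i$. The auxiliary sequence is
\begin{equation}
\bm\phi^0=\bm\theta^0,\qquad \bm\phi^{m+1}=\bm\phi^m-\eta\nabla\tilde F(\bm\phi^m),
\end{equation}
and its optimality gaps are $d_m=F(\bm\phi^m)-F(\bm\theta^*)$.
\end{definition}

\begin{definition}
Let $B_1$ be any number with $\|\bm\phi^m-\bm\theta^*\|\le B_1$ for $0\le m\le\tau$. Put $\gamma=\eta-\eta^2\beta/2$ and
\begin{align*}
A_1&=2\sum_i(\tilde w_i-\tilde w_i^2)\delta_i,\\
A_2&=2\Big(1-\sum_ja_jw_j\Big)\sum_i(\tilde w_i+w_i-2a_iw_i)\delta_i^2,\\
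A_3&=(\eta-\eta^2\beta)\sqrt{2\beta A_2d_0}+\frac{\eta^2\beta A_2}{2}.
\end{align*}
\end{definition}

These are the constants of \cite{Han}, where $B_1$ is the maximum distance over all rounds and epochs. The bounds there divide by $d_0$, so we take $d_0>0$, and hence $B_1>0$.

\subsection{Main Results}
\begin{theorem}\label{th:drift}
For every $\eta>0$ and $0\le m\le\tau$,
\begin{equation}
\|\bm\theta^m-\bm\phi^m\|\le\frac{A_1}{\beta}\big((1+\eta\beta)^m-\eta\beta m-1\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{ap:drift}.
\end{IEEEproof}

\textbf{Theorem \ref{th:drift}} reduces the task to bounding $d_m$. For $\eta\beta\le1$ and $m\ge1$, let $R_m$ be the unique positive solution of
\begin{equation}\label{eq:level}
\frac1{R_m}+\frac{mA_3}{R_m^2}=\frac1{d_0}+\frac{m\gamma}{B_1^2}.
\end{equation}
Written out, this is
\begin{equation}\label{eq:radical}
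R_m=\frac{2mA_3}{-1+\sqrt{1+\frac{4mA_3}{d_0}+\frac{(4\eta-2\eta^2\beta)m^2A_3}{B_1^2}}},
\end{equation}
which is exactly the bound in \cite[Thm.~2]{Han}. When $A_3=0$, (\ref{eq:radical}) is read as its limit. The proofs use only (\ref{eq:level}).

\begin{theorem}\label{th:loss}
Let $\eta\beta\le1$ and $1\le m\le\tau$.
\begin{itemize}
\item[(a)] If $d_m\le d_0$ or $R_m\le d_0$, then $d_m\le R_m$.
\item[(b)] In all cases, $d_m\le\max\{d_0,B_1\sqrt{A_2}\}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{ap:loss}.
\end{IEEEproof}

The proof of Lemma 3 in \cite{Han} imposes $d_\tau\le\dots\le d_1\le d_0$, and the proof of Theorem 2 there uses this chain again. Part (a) therefore covers every case that the original argument covers. By (b), the condition in (a) is automatic when $d_0\ge B_1\sqrt{A_2}$. Applying (a) if $d_m\le d_0$ and (b) otherwise gives the unconditional bound
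\begin{equation}\label{eq:always}
d_m\le\max\{R_m,\,B_1\sqrt{A_2}\}.
\end{equation}

\begin{corollary}\label{co:main}
Let $\eta\beta\le1$. The inequality
\begin{equation}\label{eq:main}
\begin{aligned}
F(\bm\theta^\tau)-F(\bm\theta^*)\le{}&\frac{\rho A_1}{\beta}\big((1+\eta\beta)^\tau-\eta\beta\tau-1\big)\\
&+\tau A_3+\frac{2}{\frac{2\eta-\eta^2\beta}{B_1^2}\tau+\frac2{d_0}}
\end{aligned}
\end{equation}
holds if $d_\tau\le d_0$, and also if its right side is at most $d_0$. It holds in all cases once the sum on the second line is replaced by the maximum of that sum and $B_1\sqrt{A_2}$.
\end{corollary}
\begin{IEEEproof}
Let $u$ be the last term of (\ref{eq:main}). For $m=\tau$, the right side of (\ref{eq:level}) is $1/u$, so $R_\tau=u+\tau A_3u/R_\tau$. Thus $R_\tau\ge u$, and then $R_\tau\le u+\tau A_3$. Since
\[
F(\bm\theta^\tau)-F(\bm\theta^*)\le\rho\|\bm\theta^\tau-\bm\phi^\tau\|+d_\tau,
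\]
the claims follow from \textbf{Theorem \ref{th:drift}} together with \textbf{Theorem \ref{th:loss}}(a) or (\ref{eq:always}).
\end{IEEEproof}

Inequality (\ref{eq:main}) is \cite[Cor.~1]{Han}. In particular, a scheduler can rely on it whenever it predicts that the round will lower the loss. Under full participation $A_2=0$, and no condition is needed.

\section{Verification That a Condition Is Needed}
In \cite{Han}, monotonicity of the gaps is to be secured by lowering the learning rate. The following example shows that this is not always possible, and that the bounds can then fail.

Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. Take two clients with equal dataset sizes and
\[
F_1(x)=H(x)-x+\tfrac12,\qquad F_2(x)=H(x)+x+\tfrac12 .
\]
All four assumptions hold with $\rho=2$ and $\beta=\delta_1=\delta_2=1$. We have $F=H+\frac12$ and $\theta^*=0$. Schedule only client 1, so that $A_1=0$ and $A_2=1$. For $0<\eta\le1/2$ and $0<\theta^0<1$,
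\[
\theta^m=\phi^m=1-(1-\eta)^m(1-\theta^0).
\]
The gap increases at every step, however small $\eta$ is.

Now let $\theta^0=\eta/20$ and $\tau=2$. Then $d_0=\eta^2/800$ and $A_3\le0.55\eta^2$. For every $B_1$, the right side of (\ref{eq:main}) is at most
\[
2A_3+d_0<1.11\eta^2 .
\]
The same is therefore true of $R_2$. However, the final model is at least $\eta(2-\eta)\ge3\eta/2$, so its gap is at least $1.125\eta^2$. Hence neither Theorem 2 nor Corollary 1 of \cite{Han} follows from the four assumptions and $\eta\beta<1$ alone.

\section{Conclusion}
We have proved the loss bound of \cite{Han} by comparing the optimality gap with an explicit sequence of levels. The constants are unchanged, and the monotonicity required by the original proof has been weakened to a condition on the two endpoints. Some condition is necessary, but only when the auxiliary gap is already at most $B_1\sqrt{A_2}$. We have not studied how the correction in that regime affects client scheduling.

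\appendix
\subsection{Proof of Theorem \ref{th:drift}}\label{ap:drift}
Let $s_k=\sum_i\tilde w_i\|\bm\theta_i^k-\bm\phi^k\|$. The update rules give
\begin{equation}\label{eq:identity}
\begin{aligned}
\bm\theta_i^{k+1}-\bm\phi^{k+1}={}&\bm\theta_i^k-\bm\phi^k-\eta\bm v_i\\
&-\eta\big(\nabla F_i(\bm\theta_i^k)-\nabla F_i(\bm\phi^k)\big),
\end{aligned}
\end{equation}
where $\bm v_i=\sum_{j\ne i}\tilde w_j\big(\nabla F_i(\bm\phi^k)-\nabla F_j(\bm\phi^k)\big)$. Here $\sum_i\tilde w_i\bm v_i=\bm0$, and \textbf{Assumption \ref{as:div}} gives
\[
\sum_i\tilde w_i\|\bm v_i\|\le\sum_i\sum_{j\ne i}\tilde w_i\tilde w_j(\delta_i+\delta_j)=A_1 .
\]
Taking norms in (\ref{eq:identity}) and then averaging gives $s_{k+1}\le(1+\eta\beta)s_k+\eta A_1$. As $s_0=0$, we get $s_k\le\frac{A_1}\beta((1+\eta\beta)^k-1)$. Averaging (\ref{eq:identity}) before taking norms cancels the $\bm v_i$, so
\[
\|\bm\theta^m-\bm\phi^m\|\le\eta\beta\sum_{k<m}s_k
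\le\eta A_1\sum_{k<m}\big((1+\eta\beta)^k-1\big).
\]
The last expression equals the stated bound. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:loss}}\label{ap:loss}
Put $\varepsilon=\sqrt{A_2}$ and
\begin{equation}\label{eq:q}
\begin{aligned}
q(x)&=\gamma x^2-(\eta-\eta^2\beta)\varepsilon x-\tfrac12\eta^2\beta\varepsilon^2\\
&=(x-\varepsilon)\big(\gamma x+\tfrac12\eta^2\beta\varepsilon\big).
\end{aligned}
\end{equation}
The following lemma turns any suitable upper bound on $d_k$ into an upper bound on $d_{k+1}$, whether or not the gap itself decreases.

\begin{lemma}\label{le:step}
Let $0\le k<\tau$ and $\varepsilon B_1\le b\le\beta B_1^2/2$. If $d_k\le b$, then $d_{k+1}\le b-q(b/B_1)$.
\end{lemma}
\begin{IEEEproof}
Write $\bm g=\nabla F(\bm\phi^k)$ and $\nabla\tilde F(\bm\phi^k)=\bm g+\bm e$. Both sets of weights sum to one, so $\bm e=\sum_i(\tilde w_i-w_i)(\nabla F_i(\bm\phi^k)-\bm g)$. Since $|\tilde w_i-w_i|=\tilde w_i+w_i-2a_iw_i$, the Cauchy--Schwarz inequality gives
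\[
\|\bm e\|^2\le\Big(\sum_i|\tilde w_i-w_i|\Big)\sum_i|\tilde w_i-w_i|\delta_i^2=\varepsilon^2 .
\]
By (\ref{eq:smooth}) and $\eta\beta\le1$,
\begin{align*}
d_{k+1}&\le d_k-\gamma\|\bm g\|^2-(\eta-\eta^2\beta)\bm g^{\rm T}\bm e+\tfrac12\eta^2\beta\|\bm e\|^2\\
&\le d_k-q(\|\bm g\|).
\end{align*}
Let $t=b/B_1\in[\varepsilon,\beta B_1/2]$. If $\|\bm g\|\ge t$, the claim follows from $d_k\le b$, because $q$ increases on $[\varepsilon,\infty)$. If $\|\bm g\|<t$, convexity gives $d_k\le\bm g^{\rm T}(\bm\phi^k-\bm\theta^*)\le B_1\|\bm g\|$. Since $q'\le2\eta t\le B_1$ on $[0,t]$,
\[
d_{k+1}\le B_1\|\bm g\|-q(\|\bm g\|)\le B_1t-q(t),
\]
which is again the claim.
\end{IEEEproof}

Note that (\ref{eq:smooth}) with $\bm x=\bm\theta^*$ gives $d_k\le\beta B_1^2/2$ for $0\le k\le\tau$.

\emph{Part (a).} If $R_m>d_0$, the hypothesis gives $d_m\le d_0<R_m$. So let $R_m\le d_0$. By (\ref{eq:level}),
\[
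\kappa:=\frac1m\Big(\frac1{R_m}-\frac1{d_0}\Big)=\frac{\gamma}{B_1^2}-\frac{A_3}{R_m^2}\ge0 .
\]
Define the levels $b_k=(1/d_0+k\kappa)^{-1}$ for $0\le k\le m$. They descend from $b_0=d_0$ to $b_m=R_m$. Since $b_k/B_1\le d_0/B_1\le\sqrt{2\beta d_0}$ and $b_k\ge R_m$,
\[
q(b_k/B_1)\ge\frac{\gamma b_k^2}{B_1^2}-A_3\ge\kappa b_k^2\ge0 .
\]
The factorization in (\ref{eq:q}) then shows $b_k\ge\varepsilon B_1$, so \textbf{Lemma \ref{le:step}} applies with $b=b_k$. Hence, for $k<m$, $d_k\le b_k$ implies
\[
d_{k+1}\le b_k-\kappa b_k^2\le\frac{b_k}{1+\kappa b_k}=b_{k+1}.
\]
By induction, $d_m\le b_m=R_m$.

\emph{Part (b).} Use the constant level $b=\max\{d_0,\varepsilon B_1\}$. If $b>\beta B_1^2/2$, there is nothing to prove. Otherwise \textbf{Lemma \ref{le:step}} applies and $q(b/B_1)\ge0$, so $d_k\le b$ implies $d_{k+1}\le b$. By induction, $d_m\le b$. \hfill\IEEEQED

\end{document}
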